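# General Coded Computing: A Zero–One Law and a Universal Scaling Law for Adversarial Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computing outperforms replication for polynomial tasks, and recent general schemes handle smooth tasks when a sublinear number of servers is adversarial. Each of these results concerns one class of functions.

This paper determines which behaviors are possible for an *arbitrary* class, over all encoders and decoders. We prove a zero–one law: either coding never tolerates a larger fraction of adversaries than replication, or it tolerates a constant fraction at every batch size. For exact recovery, the tradeoff is governed by one exponent $s\in[0,1]$. Apart from a degenerate case, evaluating $K$ inputs against $\gamma$ adversaries takes $\Theta(\gamma)+K\gamma^{s+o(1)}$ servers. With a smaller number $N$ of servers, $\gamma(K/N)^{1/s+o(1)}$ outputs are wrong, up to logarithmic factors. If $s=1$, no code saves even one server over replication. Every value of $s$ occurs.

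## I. Introduction

Coded computing protects a distributed computation against slow or adversarial servers by giving them coded inputs. Its benchmark is replication, which evaluates a function at $K$ inputs against $\gamma$ adversaries with $K(2\gamma+1)$ servers. Replication tolerates a fraction of adversaries below $1/(2K)$, which vanishes as the batch grows.

Algebraic structure removes this limitation. For polynomials of degree $p$, Lagrange coded computing needs only $(K-1)p+2\gamma+1$ servers [3]. Related constructions exploit the locality of Reed–Muller codes [4] and algebraic representations of Boolean functions [5].

Schemes for unstructured tasks use learned encoders [6], rational interpolation [7] or smoothing splines [8]. Moradi, Akbarinodehi and Maddah-Ali [1], [2] extended the spline approach to adversarial servers. For a fixed batch and a twice differentiable function, they obtain squared error $\mathcal O((\gamma/N)^{6/5})$ with $N$ servers. Minimax bounds for the underlying regression problem appear in [9].

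Three questions drive [1]: when redundancy can protect a general computation, how many adversaries can be tolerated, and how fast the error decays. To our knowledge, they have been answered only for particular classes. It was conceivable that for some class coding saves just a constant factor over replication, or that the tolerable fraction decays like $K^{-1/2}$.

In this paper, we show that such intermediate behaviors do not exist, and that the answers have the same form for every class.

- **Robustness is all or nothing** (Theorem 1). The tolerable fraction either equals $1/(2K)$ for every $K$ or is bounded away from zero.
- **Any gain can be amplified** (Theorem 2). One code of constant size that beats replication, even approximately, yields schemes for all batch sizes with a constant fraction of adversaries.
- **One exponent governs exact recovery** (Theorems 3–5). It determines both the number of servers and the convergence rate, and it can take any value in $[0,1]$.

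For example, suppose that three servers can evaluate two inputs despite one straggler. Then, with no further assumption on the functions, $\mathcal O(K^{2.41})$ servers can evaluate $K$ inputs exactly when any fixed fraction below $1/4$ of them is adversarial.

The starting point is that a coded input is again an input, so it can be encoded again. We view a function class as a code, following Rudow, Rashmi and Guruswami [4]. Recursive amplification of a small device is familiar from monotone formulas [10] and multiparty computation [11], [12]. Our inner layers resemble Spielman's error-reduction codes [13], and our outer layer uses the distance amplification idea of Alon, Edmonds and Luby [14]. The contribution here is the classification, including amplification with no loss in the exponent and the matching converses.

Section II formulates the problem and Section III describes the scheme. Section IV states the results, Section V gives examples, and Section VI outlines the arguments. Complete proofs are in the appendices.

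**Notations:** We write $[n]=\{1,\dots,n\}$. Entries of a tuple are counted with multiplicity. Constants never depend on $K$, $N$ or $\gamma$.

## II. Problem Formulation

Let $\mathcal X$ be a set, let $(\mathcal Y,\operatorname{dist})$ be a metric space of diameter at most $1$, and let $\mathcal F$ be a class of at least two functions $\mathcal X\to\mathcal Y$. In [1], $\mathcal X=\mathbb R^d$, $\mathcal Y$ is a Euclidean cube (which we rescale), and $\mathcal F$ is a smoothness class.

A master node wants $f(x_1),\dots,f(x_K)$. It knows $\mathcal F$ and has access to $f\in\mathcal F$ only through $N$ worker nodes. A *scheme* has three steps.

1. **Encoding:** The master maps the batch $\mathbf x\in\mathcal X^K$ to coded inputs $\tilde x_1,\dots,\tilde x_N\in\mathcal X$.
2. **Computing:** An honest worker $n$ returns a value within distance $\eta$ of $f(\tilde x_n)$. At most $\gamma$ workers return arbitrary values. The adversary who chooses them knows $f$, the batch and the scheme.
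3. **Decoding:** From the batch and the answers, the master forms estimates $\hat f_1,\dots,\hat f_K$.

The encoder and decoder are arbitrary deterministic maps. The minimax average approximation error is
$$
\mathcal R(K,N,\gamma,\eta)=\inf_{\text{schemes}}\ \sup_{f,\ \mathbf x,\ \text{answers}}\ \frac1K\sum_{k=1}^K\operatorname{dist}\big(\hat f_k,f(x_k)\big)^2 .
$$
The *breakdown point* is the supremum of the adversarial fractions under which this error can be made to vanish:
$$
\mu(K)=\sup\Big\{\mu\in[0,\tfrac12]:\ \lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathcal R(K,N,\lfloor\mu N\rfloor,\eta)=0\Big\},\qquad \mu^*=\inf_K\mu(K).
$$

*Exact recovery* is the case of the discrete metric with $\eta=0$. There, $W(K,N,\gamma):=K\,\mathcal R(K,N,\gamma,0)$ is the minimax number of wrong outputs, and $N^*(K,\gamma)$ is the least $N$ with $W=0$. In statements about $W$ and $N^*$, the number $\mu^*$ also refers to the discrete metric. If $\mathcal Y$ is finite, as for a classifier, the noiseless error in any metric is within constant factors of $W/K$.

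**Definition 1.** An *$(L,M,\Delta)$-code* is a map $E:\mathcal X^L\to\mathcal X^M$ such that any $f,g\in\mathcal F$ that differ at some entry of $\mathbf x$ differ at $\Delta$ or more entries of $E(\mathbf x)$.

More generally, let $\Lambda\ge1$ and $\varepsilon_0\ge0$. We call $E$ a *$(\Lambda,\varepsilon_0)$-stable $(L,M,\Delta)$-code* if the following holds for all $\eta\ge0$. Whenever $f,g\in\mathcal F$ are within $\eta$ at all but at most $\Delta-1$ entries of $E(\mathbf x)$, they are within $\Lambda(\eta+\varepsilon_0)$ at every entry of $\mathbf x$.

Codes in the first sense are exactly the $(1,0)$-stable codes for the discrete metric. Distance $\Delta$ means tolerance of $\Delta-1$ stragglers, and replication has $M=L\Delta$.

The number $N^*(K,\gamma)$ is the least length of a code with $K$ inputs and distance $2\gamma+1$. Indeed, two functions that differ at no more than $2\gamma$ coded inputs can be made to produce the same answers. Conversely, at distance $2\gamma+1$, any $g\in\mathcal F$ that fits all but $\gamma$ answers is correct on the batch.

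## III. Proposed Scheme

The scheme is built from a *seed*: a $(\Lambda,\varepsilon_0)$-stable code with
$$
\Delta\ge2,\qquad M<L\Delta^{\sigma}\quad\text{for some }\sigma\in(0,1). \tag{1}
$$
Every code with $\Delta\ge2$ that is shorter than replication satisfies (1) for $\sigma$ close to $1$. By Lemma 1 in Appendix A, we may replace the seed by a larger one with
$$
L\mid M,\qquad \rho:=5M/L\le(\Delta/2)^{\sigma}. \tag{2}
$$

A *layer* takes $n$ points of $\mathcal X$, where $L\mid n$. It partitions their indices into blocks of size $L$ in five ways and applies the seed to each block. It outputs $\rho n$ points.

### A. Decoder Design

Suppose we have estimates of $f$ at the outputs of a layer, most of them accurate to $\eta$. Put $\tau=\Lambda(2\eta+\varepsilon_0)$.

1. For each block, find $g\in\mathcal F$ that is within $\eta$ of all but fewer than $\Delta/2$ of the block's $M$ estimates. Evaluate $g$ at the block's $L$ inputs.
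2. Each input now has five candidate values. Output a candidate that is within $2\tau$ of at least three of the five, counting itself.

If a search fails, its output is arbitrary. For exact recovery, the second step is a majority vote.

### B. Encoder Design

An input is lost only if three of its five blocks are decoded badly. We therefore choose the partitions so that a small family of $j$ blocks covers at most $j$ points three times (Lemma 2).

The encoder pads the batch to length $n_0=L\lceil K/L\rceil$ and applies $t$ layers in succession, where $t$ is the largest integer with $\rho^tn_0\le N$. The last outputs go to the workers, and any remaining workers are ignored. The decoder undoes the layers in reverse order.

To approach the breakdown point $\mu^*$, we add one outer layer built from a second code and an expander graph (Lemma 5). In total, the master solves $\mathcal O(N)$ encoding and decoding problems, each on a bounded number of points.

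## IV. Theoretical Guarantees

We begin with the number of adversaries. The first theorem holds for every class and every metric.

**Theorem 1 (Zero–One Law).** *Let $\delta^*=2\mu^*$. For every $K$,*
$$
\max\Big\{\frac1K,\ \delta^*\Big\}\ \le\ 2\mu(K)\ \le\ \frac{\delta^*}{1-(1-\delta^*)^K}, \tag{3}
$$
*where the right side is read as $1/K$ if $\delta^*=0$. In particular, either $\mu(K)=1/(2K)$ for every $K$, or $\mu^*>0$.*

*Moreover, for every $0<\mu<\mu^*$ and $\varepsilon>0$ there are $r,\eta>0$ such that $\mathcal R(K,N,\lfloor\mu N\rfloor,\eta)\le\varepsilon$ for all $K$ and all $N\ge rK$.*

Next we bound the error of the proposed scheme.

**Theorem 2 (Amplification).** *Suppose $\mathcal F$ has a $(\Lambda,\varepsilon_0)$-stable code satisfying (1). There are $\alpha,c,C>0$, depending only on $L,M,\Delta,\Lambda,\sigma$, with the following property. For all $N\ge K$, $\gamma\le\alpha N$ and $\eta\ge0$, there is a scheme in which all but $C\gamma(K/N)^{1/\sigma}$ outputs are accurate to $(N/K)^c(\eta+\varepsilon_0)$. Hence*
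$$
\mathcal R(K,N,\gamma,\eta)\le C\,\frac{\gamma}{K}\Big(\frac KN\Big)^{1/\sigma}+\Big(\frac NK\Big)^{2c}(\eta+\varepsilon_0)^2 . \tag{4}
$$

The first term of (4) is $\mathcal O((K/N)^{(1-\sigma)/\sigma})$. Balancing the two terms gives an error bounded by a positive power of $\eta+\varepsilon_0$, uniformly in $K$.

For exact recovery, this construction is optimal in the exponent for every class.

**Theorem 3 (Scaling Law).** *Every class $\mathcal F$ satisfies exactly one of the following.*

- **(I)** *There is $C$ with $N^*(K,\gamma)\le C(2\gamma+1)$ for all $K$ and $\gamma$.*
- **(II)** *We have $\mu^*>0$, and there is $s\in[0,1)$ with the following property. For all $\sigma\in(s,1)$ and $0<\mu<\mu^*$ there is $C$ such that, for all $K\ge1$ and $\gamma\ge0$,*
$$
K(2\gamma+1)^s\ \le\ N^*(K,\gamma)\ \le\ \frac\gamma\mu+CK(2\gamma+1)^\sigma . \tag{5}
$$
*For $\mu>\mu^*$ and all large $K$, we have $N^*(K,\gamma)>\gamma/\mu$ for every $\gamma$.*
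- **(III)** *$N^*(K,\gamma)=K(2\gamma+1)$ for all $K$ and $\gamma$.*

Case (I) is degenerate: a bounded number of evaluations determines any batch, as in a finite-dimensional linear space. We call $s$ the *coding exponent* of $\mathcal F$, and set $s=1$ in case (III).

The exponent is defined by exact recovery, yet it also limits every scheme that is allowed to make mistakes.

**Theorem 4 (Convergence Rate).** *Let $N\ge K$.*

*(i) In case (II), for all $\sigma\in(s,1)$ and $0<\mu<\mu^*$ there is $C$ such that, for $\gamma\le\mu N$,*
$$
W(K,N,\gamma)\le C\gamma\,(K/N)^{1/\sigma}. \tag{6}
$$

*(ii) In cases (II) and (III), if $s>0$ and $2\gamma+1\le N$, then*
$$
W(K,N,\gamma)+1\ \ge\ (2\gamma+1)\Big(\frac K{132N}\Big)^{1/s}\Big(\ln\frac{eN}{2\gamma+1}\Big)^{-(1-s)/s}. \tag{7}
$$

**Remark 1 (Optimality).** Let $0<s<1$. At a fixed adversarial fraction below $\mu^*$ and redundancy $r=N/K$, the optimal fraction of wrong outputs for large batches is $r^{-(1-s)/s+o(1)}$ as $r\to\infty$. In the parametrization of [1], let $\gamma=\Theta(N^a)$ and $K=\Theta(N^b)$ with $a,b\in(0,1)$. Recovery is eventually exact if $as<1-b$, and $W=N^{a-(1-b)/s+o(1)}$ if $as>1-b$.

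**Corollary 1.** *Suppose that, for one value of $L$, $2L-1$ workers can evaluate $L$ inputs despite one straggler. Then $K^{\mathcal O(1)}$ workers can evaluate $K$ inputs exactly with a constant fraction of adversaries. If $L=2$, then $\mathcal O(K^{2.41})$ workers suffice for any fixed fraction below $1/4$.*

Finally, no exponent can be removed from the classification. Polynomials of bounded degree in unboundedly many real variables have $s=0$ by [3], and the class of all functions on an infinite set has $s=1$.

**Theorem 5 (Every Exponent Occurs).** *For every $s\in(0,1)$ there is a linear space of real functions with $N^*(K,\gamma)=\Theta\big(\gamma+K(2\gamma+1)^s\big)$, uniformly in $K$ and $\gamma$.*

**Remark 2 (Scope).** The results concern deterministic one-round schemes and worst-case batches. The two-sided rates count wrong outputs; for general metrics we prove Theorems 1 and 2. The constants are large, and the partitions come from the probabilistic method. The exponent is an infimum over finite codes, and we give no procedure for computing it.

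## V. Examples

The theorems reduce the study of a class to codes of constant size. The following statements are verified in Appendix G.

**Tree ensembles.** Let $\mathcal F$ consist of the real polynomials of degree at most $p$ on $\{0,1\}^d$, where $d\ge p\ge1$. It contains every sum of decision trees of depth $p$. Workers accept only Boolean inputs, so Lagrange coding does not apply. Here $2\mu(K)=\max\{1/K,2^{-p}\}$, which attains the left side of (3). Every fraction below $2^{-p-1}$ is tolerated exactly by $K^{\mathcal O_p(1)}$ workers, independently of $d$ and of the number of trees.

**Homomorphisms.** For any class of homomorphisms between two groups, abelian or not, the upper bound in (5) holds for all $\sigma>0$ and $\mu<1/4$. Linear functionals on an infinite-dimensional space over $\mathbb F_q$ attain the right side of (3) for every $K$.

**Smooth functions.** For functions with bounded first and second derivatives, $\mu(K)=1/(2K)$. The impossibility argument of [1] analyzes the spline decoder; this is its counterpart for unrestricted schemes.

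Now let $\mathcal X$ be the unit ball of a real Hilbert space, and let $(A_j)_{j\ge0}$ be positive and log-convex. Let $\mathcal F$ consist of the restrictions to $\mathcal X$ of smooth functions on the space with $|\partial_v^jf|\le A_j$ for all $j$ and all unit vectors $v$. Then $\mu(K)=1/(2K)$ if $\sum_jA_{j-1}/A_j<\infty$, and $\mu(K)=1/2$ otherwise. For these classes, the alternative in Theorem 1 is quasianalyticity.

## VI. Proof Sketch

For Theorem 1, suppose two functions differ on a fraction $u$ of some coded inputs. Encode every $L$-tuple of these inputs by a code of relative distance $\delta$. The fraction becomes at least $\delta(1-(1-u)^L)$. For small $u$, this exceeds $u$ exactly when $\delta>1/L$.

For Theorem 2, a layer multiplies the number of points by $\rho$, while decoding it divides the number of errors by $\Delta/2\ge\rho^{1/\sigma}$. The constant losses from voting are absorbed by taking a power of the seed. Choosing a nearly optimal seed gives Theorem 3 and Theorem 4(i).

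For Theorem 4(ii), we regard long tuples of inputs as single points of a new class. A scheme with few mistakes becomes an exact code for that class. If the scheme were too good, amplifying this code would produce codes for $\mathcal F$ that violate the lower bound in (5).

For Theorem 5, we attach a fresh polynomial curve to every finite set of points and impose no other relations. A potential argument in the $\ell_s$ quasi-norm shows that recursive encoding cannot improve on these curves.

## Appendix A. Preliminaries: Products and Expanders

**Lemma 1.** *A stable code satisfying (1) yields a stable code satisfying (2), with the same $\sigma$ and $\varepsilon_0$. Its other parameters depend only on $L,M,\Delta,\Lambda,\sigma$.*

*Proof.* Take two stable codes with parameters $(L,M,\Delta,\Lambda)$ and $(L',M',\Delta',\Lambda')$ and the same $\varepsilon_0$. Arrange $LL'$ inputs in $L'$ rows. Encode each row by the first code, then each of the $M$ resulting columns by the second.

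Suppose $f$ and $g$ are within $\eta$ at all but fewer than $\Delta\Delta'$ outputs. At most $\Delta-1$ columns contain $\Delta'$ or more exceptions. At the intermediate entries of every other column, $f$ and $g$ are within $\Lambda'(\eta+\varepsilon_0)$. By the first code, they are within $2\Lambda\Lambda'(\eta+\varepsilon_0)$ at every input. So the product is a stable $(LL',MM',\Delta\Delta')$-code.

Take the $j$-th power of the seed, and append arbitrary coded inputs to round its length up to a multiple of $L^j$. Its distance is $\Delta^j$, and $\rho=5\lceil(M/L)^j\rceil=o(\Delta^{j\sigma})$ by (1). Thus (2) holds for large $j$. ∎

**Lemma 2.** *Let $\alpha_0=1/(1000L^3)$ and $L\mid n$. There are five partitions of $[n]$ into blocks of size $L$ such that any $j\le\alpha_0n$ of the $5n/L$ blocks cover at most $j$ points three or more times.*

*Proof.* Choose five independent uniform partitions with labeled blocks. Fix $j\ge1$ block labels, $j$ points, and three partitions for each point. Within one partition, the union of the chosen blocks is a uniform set of a fixed size at most $jL$. It contains $i$ prescribed points with probability at most $(jL/n)^i$. The probability of failure at size $j$ is therefore at most
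$$
\Big(\frac{5en}j\Big)^j\Big(\frac{en}j\Big)^j10^j\Big(\frac{jL}n\Big)^{3j}=\Big(\frac{50e^2L^3j}{n}\Big)^j\le0.37^j .
$$
These bounds sum to less than $1$. ∎

**Lemma 3.** *For all $\alpha,\xi>0$ there is $L$ such that, for every $n$, some $L$-regular bipartite multigraph with $n$ vertices on each side has the following property. If $w$ maps the right vertices to $[0,1]$ and has mean $\bar w$, then at most $\alpha n$ left vertices have neighborhood average above $\bar w+\xi$.*

*Proof.* There are constants $d_0$ and $\lambda<1$ such that, for every $n$, some $d_0$-regular multigraph on $n$ vertices has a normalized adjacency matrix $\mathbf A$ of norm at most $\lambda$ on mean-zero vectors. See [15] for large $n$; for the finitely many other $n$, use a cycle with loops.

Use the bipartite graph of walks of length $j$, so that $L=d_0^j$. Since $\|\mathbf A^jw-\bar w\mathbf 1\|_2^2\le\lambda^{2j}n$, there are at most $\lambda^{2j}n/\xi^2$ exceptional vertices. Take $j$ large. ∎

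## Appendix B. Proof of Theorem 1

For $\delta\in(0,1]$, let $P(K,\delta)$ be the following statement. For every $\varepsilon>0$ there are $M$, $\eta>0$ and $E:\mathcal X^K\to\mathcal X^M$ such that any $f,g\in\mathcal F$ that are more than $\varepsilon$ apart at some entry of $\mathbf x$ are more than $\eta$ apart at $\delta M$ or more entries of $E(\mathbf x)$. We call $\varepsilon$ the accuracy and $\eta$ the threshold.

Let $\delta(K)$ be the supremum of the $\delta$ for which $P(K,\delta)$ holds. The identity map gives $\delta(K)\ge1/K$, and padding shows that $\delta(K)$ is nonincreasing. For the discrete metric, $\delta(K)$ is the supremum of $\Delta/M$ over $(K,M,\Delta)$-codes.

**Lemma 4.** $2\mu(K)=\delta(K)$.

*Proof.* Suppose $P(K,\delta)$ holds and $2\mu<\delta$. Given $\varepsilon$, repeat the encoding $\lfloor N/M\rfloor$ times and let the noise level be $\eta/2$. The decoder outputs the values of any $g\in\mathcal F$ within $\eta/2$ of all but $\gamma=\lfloor\mu N\rfloor$ answers. Then $f$ and $g$ are more than $\eta$ apart at no more than $2\gamma$ coded inputs. For large $N$ we have $2\gamma<\delta M\lfloor N/M\rfloor$, so every output is accurate to $\varepsilon$. Thus $\mu\le\mu(K)$.

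Conversely, let $0<\delta<2\mu<2\mu(K)$. Given $\varepsilon$, choose $\eta>0$, a large $N$, and a scheme with error below $\varepsilon^2/(4K)$ against $\gamma=\lfloor\mu N\rfloor$ adversaries. Each of its outputs is accurate to $\varepsilon/2$.

Suppose $f$ and $g$ are within $\eta$ at all coded inputs outside $T_1\cup T_2$, where $|T_1|,|T_2|\le\gamma$. The answers that follow $g$ on $T_1$ and $f$ elsewhere are admissible for both functions. So $f$ and $g$ are within $\varepsilon$ on the batch. Since $2\gamma+1\ge\delta N$ for large $N$, $P(K,\delta)$ holds. ∎

The left inequality of (3) follows. For the right one, we claim that
$$
P(J,u)\ \text{ and }\ P(K,\delta)\quad\Longrightarrow\quad P\big(J,\ \delta(1-(1-u)^K)\big). \tag{8}
$$
Given $\varepsilon$, encode $J$ inputs using $P(J,u)$, with length $M_1$ and threshold $\eta_1$. Then encode each of the $M_1^K$ ordered $K$-tuples of coded inputs using $P(K,\delta)$, with accuracy $\eta_1$ and threshold $\eta_2$.

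If $f$ and $g$ are more than $\varepsilon$ apart somewhere on the batch, a fraction at least $1-(1-u)^K$ of the tuples contains a point where they are more than $\eta_1$ apart. For each such tuple, they are more than $\eta_2$ apart on a fraction at least $\delta$ of its outputs. This proves (8).

Taking suprema gives
$$
\delta(K)\le\frac{\delta(J)}{1-(1-\delta(J))^K}\qquad\text{for all }J,K.
$$
Letting $J\to\infty$ proves (3).

**Lemma 5 (Outer Layer).** *Let $0<\mu'<\mu^*$ and $\alpha,\varepsilon>0$. There are $M'$ and $\eta>0$ such that, for all $n,j\ge1$, some scheme with $n$ inputs and $jM'n$ workers has all but $\alpha n$ outputs accurate to $\varepsilon$, under noise $\eta$ and an adversarial fraction at most $\mu'$.*

*Proof.* Choose $\xi>0$ and $\delta$ with $\mu'+\xi<\delta/2<\mu^*$. Take $L$ from Lemma 3. By Lemma 4, $P(L,\delta)$ holds. Take its encoder for accuracy $\varepsilon$, with length $M'$ and threshold $2\eta$.

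Place the inputs on the left vertices. Each right vertex encodes its $L$ neighbors and repeats the result $j$ times, forming a block. The *view* of an input consists of the answers in its $L$ blocks, with multiplicity. To decode that input, evaluate there any $g\in\mathcal F$ that is within $\eta$ of more than a fraction $1-\delta/2$ of the view.

Apply Lemma 3 to the fraction of corrupted answers in each block. For all but $\alpha n$ inputs, less than a fraction $\delta/2$ of the view is corrupted. For such an input, $f$ is a valid choice of $g$. Any valid $g$ is within $2\eta$ of $f$ on more than a fraction $1-\delta$ of the view, and hence of one of its blocks. So $g$ is within $\varepsilon$ of $f$ at that input. ∎

To finish Theorem 1, choose $\mu<\mu'<\mu^*$ and apply Lemma 5 with $n=K$ and $j=\lfloor N/(M'K)\rfloor$. When $N/K$ is large enough, $\mu'jM'K\ge\mu N$. The error is then at most $\varepsilon^2+\alpha$, and both parameters are arbitrary. ∎

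## Appendix C. Proof of Theorem 2

By Lemma 1, assume (2). Put
$$
\alpha=\alpha_0/\rho,\qquad C=(\rho L)^{1/\sigma},\qquad c=\ln(6\Lambda)/\ln\rho .
$$
Note that $K\le n_0\le LK$. If $N<n_0$, send the inputs uncoded. At most $\gamma\le C\gamma(K/N)^{1/\sigma}$ outputs then have error above $\eta$.

Otherwise use the scheme of Section III. Level $i$ has $n_i=\rho^in_0$ points, and $N/\rho<n_t\le N$. Define accuracies by
$$
\eta_t=\eta,\qquad \eta_{i-1}=3\Lambda(2\eta_i+\varepsilon_0).
$$
Decode from level $i$ to level $i-1$ with parameter $\eta_i$. Let $e_i$ be the number of estimates at level $i$ with error above $\eta_i$. Then $e_t\le\gamma\le\alpha_0n_t$.

Suppose $e_i\le\alpha_0n_i$. Call a block *bad* if at least $\Delta/2$ of its estimates have error above $\eta_i$. In any other block, $f$ is a valid choice of $g$, and every valid $g$ is within $2\eta_i$ of $f$ at all but at most $\Delta-1$ coded inputs. The candidates from such a block are accurate to $\tau=\Lambda(2\eta_i+\varepsilon_0)$.

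An input in at most two bad blocks has three candidates accurate to $\tau$, so the vote finds a candidate. Two sets of three among five intersect, so the chosen candidate is within $2\tau$ of an accurate one. Its error is at most $3\tau=\eta_{i-1}$.

By (2), the number of bad blocks is at most
$$
2e_i/\Delta\le\rho^{-1/\sigma}e_i\le\alpha_0n_{i-1}.
$$
Lemma 2 gives $e_{i-1}\le\rho^{-1/\sigma}e_i\le\alpha_0n_{i-1}$, so the induction continues.

Since $N/(\rho LK)\le\rho^t\le N/K$, we obtain
$$
e_0\le\gamma\rho^{-t/\sigma}\le C\gamma(K/N)^{1/\sigma}.
$$
Also $\eta_{i-1}+\varepsilon_0\le6\Lambda(\eta_i+\varepsilon_0)$, so $\eta_0\le(6\Lambda)^t(\eta+\varepsilon_0)\le(N/K)^c(\eta+\varepsilon_0)$. The bound (4) follows because $\mathcal Y$ has diameter at most $1$. ∎

## Appendix D. Proofs of Theorem 3, Theorem 4(i) and Corollary 1

The metric is discrete throughout this appendix.

**Lemma 6.** *If $\mathcal F$ has a code satisfying (1), then $\mu^*>0$. For every $0<\mu<\mu^*$ there is $C$ such that (6) holds whenever $N\ge K$ and $\gamma\le\mu N$.*

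*Proof.* The code gives $\delta(L)\ge\Delta/M>1/L$, so $\mu^*>0$ by Theorem 1. Let $\alpha$ and $C_0$ be the constants of Theorem 2, which proves (6) for $\gamma\le\alpha N$.

Let $\alpha N<\gamma\le\mu N$. Choose $\mu'\in(\mu,\mu^*)$, and take $M'$ from Lemma 5 with this $\alpha$ and $\varepsilon=1/2$. Put $n=\lfloor N/M'\rfloor$. There is a constant $r$ such that $N\ge rK$ implies
$$
n\ge K,\qquad n\ge N/(2M'),\qquad \mu'M'n\ge\mu N .
$$
If $N<rK$, then $W\le K\le\gamma/\alpha$, which gives (6) with $C=r^{1/\sigma}/\alpha$.

Otherwise, encode the batch into $n$ points by Theorem 2, and encode those points by Lemma 5 with $j=1$. The outer decoder leaves at most $\alpha n\le\gamma$ wrong values. Hence $W\le C_0\gamma(2M'K/N)^{1/\sigma}$. ∎

*Proof of Theorem 3 and Theorem 4(i).* Suppose there is an $(L,M,1)$-code with $M<L$. Applying it repeatedly replaces any batch by fewer than $L$ points whose values determine those of the batch. Replicating these points gives (I).

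Otherwise, every code of positive distance has $M\ge L$. Define
$$
s=\inf\Big\{\frac{\ln(M/L)}{\ln\Delta}:\ \mathcal F\text{ has an }(L,M,\Delta)\text{-code with }\Delta\ge2\Big\}.
$$
Replication shows that $s\in[0,1]$. Every code satisfies
$$
M\ge L\Delta^s. \tag{9}
$$
If $s=1$, then (9) and replication give (III).

Let $s<1$. The lower bound in (5) is (9). For every $\sigma\in(s,1)$, some code satisfies (1), so Lemma 6 proves $\mu^*>0$ and Theorem 4(i). The right side of (6) is below $1$ once $N>K(C\gamma)^\sigma$. Since $W$ is an integer, this gives the upper bound in (5).

If $\mu>\mu^*$, then $\delta(K)<2\mu$ for large $K$, and so $N^*\ge(2\gamma+1)/\delta(K)>\gamma/\mu$.

Taking $\gamma=0$ separates (I) from the other cases. Taking $\gamma=K\to\infty$ separates (II) from (III). ∎

*Proof of Corollary 1.* The hypothesis is an $(L,2L-1,2)$-code, which satisfies (1) for some $\sigma<1$. By Lemma 6, $W(K,N,\lfloor\mu N\rfloor)=0$ for $\mu<\mu^*$ and $N\ge C'K^{1/(1-\sigma)}$.

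For $L=2$, take $\sigma=0.585>\log_2(3/2)$, so that $1/(1-\sigma)<2.41$. Inequality (3) with $K=2$ gives $2/3\le1/(2-\delta^*)$, and hence $\mu^*\ge1/4$. ∎

## Appendix E. Proof of Theorem 4(ii)

For $f,g\in\mathcal F$, let $D(f,g)\subseteq\mathcal X$ be the set where they differ. Fix an integer $B$ and a number $h\in(0,B]$. Let $D'(f,g)\subseteq\mathcal X^B$ be the set of tuples with at least $h$ entries in $D(f,g)$.

An *$(L,M,\Delta)$ tuple code* maps $L$ elements of $\mathcal X^B$ to $M$ such elements, so that any $D'(f,g)$ containing an input contains at least $\Delta$ outputs.

**Lemma 7.** *Every tuple code with $\Delta\ge2$ satisfies $M\ge L\Delta^s$.*

*Proof.* Define a class $\mathcal F'$ on $\mathcal X^B$. It contains the zero function and, for each set $D'(f,g)$, a function that equals its own distinct nonzero label on that set and zero elsewhere. The disagreement sets of $\mathcal F'$ are the sets $D'(f,g)$ and unions of two of them. So the codes for $\mathcal F'$ are exactly the tuple codes.

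Suppose $M<L\Delta^s$, and choose $\sigma\in(0,s)$ with $M<L\Delta^\sigma$. Apply Theorem 2 to $\mathcal F'$ with the discrete metric. For every $k$, it gives a tuple code with $k$ inputs, length $n\le C'k^{1/(1-\sigma)}$ and distance at least $\alpha n$.

Embed $x\in\mathcal X$ as $(x,\dots,x)$, encode, and list all entries of the output tuples. The result is a code for $\mathcal F$ with $k$ inputs, length $Bn$ and distance at least $\alpha n$. By (9), $Bn\ge k(\alpha n)^s$. Thus $k=\mathcal O(n^{1-s})=\mathcal O(k^{(1-s)/(1-\sigma)})$, which fails for large $k$. ∎

Take a scheme with at most $W=W(K,N,\gamma)$ wrong outputs. Put
$$
\Delta=2\gamma+1,\qquad \theta=\frac\Delta N,\qquad \ell=\ln\frac e\theta,\qquad u=\frac\Delta{W+1},\qquad r=\frac NK .
$$
Inequality (7) is equivalent to
$$
u^s\le132\,r\,\ell^{1-s}. \tag{10}
$$
Since $r,\ell\ge1$, this is immediate if $u<33r$. Assume $u\ge33r$, and set
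$$
B=\Big\lceil\frac{32(W+1)}\theta\Big\rceil,\qquad h=\frac{\theta B}2,\qquad L'=\Big\lfloor\frac KB\Big\rfloor,\qquad M'=\lfloor u\ell\rfloor+1 .
$$
Then $K/B\ge u/(33r)\ge1$, so $L'\ge u/(66r)$. Also $33\le u\ell<M'\le2u\ell$.

**Step 1: Distance of the scheme.** If $f$ and $g$ differ at $2W+1$ or more batch positions, they differ at $\Delta$ or more coded inputs. Otherwise they admit the same answers, and the decoder makes more than $W$ mistakes on one of them.

**Step 2: Sampling tuples.** Choose $M'$ independent uniform tuples in $[N]^B$. Fix $S\subseteq[N]$ with $|S|=\Delta$. By the Chernoff bound, a tuple has fewer than $h$ entries in $S$ with probability at most $e^{-\theta B/8}\le e^{-4(W+1)}$. The probability that at least half of the tuples do so is at most
$$
2^{M'}e^{-2(W+1)M'}\le e^{-(W+1)M'}<e^{-\Delta\ell}.
$$
There are at most $(eN/\Delta)^\Delta=e^{\Delta\ell}$ sets $S$. We can therefore fix the tuples so that, for every $S$, more than half have at least $h$ entries in $S$.

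**Step 3: An exact tuple code.** Given $L'$ elements of $\mathcal X^B$, concatenate them and pad to a batch of size $K$. Apply the scheme's encoder, and output the $M'$ tuples of coded inputs selected in Step 2. Since $h\ge2W+1$, Steps 1 and 2 show that this is an $(L',M',\lceil M'/2\rceil)$ tuple code. By Lemma 7,
$$
\frac u{66r}\le L'\le2^s(M')^{1-s}\le2(u\ell)^{1-s},
$$
which is (10). ∎

## Appendix F. Proof of Theorem 5

**The class.** Let $q_L=\lceil L^{1/(1-s)}\rceil$. Let $\mathcal X$ be the smallest set containing a countably infinite set of *roots* and, for every nonempty finite $T\subset\mathcal X$ and integer $i\ge1$, a new point $(T,i)$. We call $(T,i)$ a *child* of $T$. Roots have rank $0$, and $(T,i)$ has rank one more than the largest rank in $T$.

Fix an ordering $T=\{t_1,\dots,t_L\}$ of each such set. Let $\mathcal F$ be the linear space of $f:\mathcal X\to\mathbb R$ such that, for every $T$, some polynomial $P_T$ of degree at most $L+q_L-2$ satisfies
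$$
P_T(-l)=f(t_l)\quad(l\in[L]),\qquad P_T(i)=f((T,i))\quad(i\ge1).
$$

**Upper bound.** Let $\Delta=2\gamma+1$. Split the batch into $\lceil K/L\rceil$ groups of size at most $L=\lceil\Delta^{1-s}\rceil$. For each group, with underlying set $T$, query the first $L+q_L-2+\Delta=\mathcal O(\Delta)$ children of $T$. Counting zeros of $P_T$ shows that the distance is at least $\Delta$. The total length is $\mathcal O(\Delta+K\Delta^s)$.

**Lower bound.** Consider a $(K,N,\Delta)$-code. Clearly $N\ge\Delta$, so it suffices to show $N\ge K\Delta^s$.

Let the batch consist of distinct roots $x_1,\dots,x_K$, and let $w(v)$ be the number of coded inputs equal to $v$. Let $V$ be the smallest set that contains the batch and the coded inputs, and contains all of $T$ whenever it contains a child of $T$. This set is finite. Let $\mathcal T$ be the family of sets with a child in $V$.

By decreasing rank, define on $V$
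$$
u(v)=w(v)+\sum_{T\in\mathcal T:\ v\in T}U(T).
$$
Here $U(T)$ is the sum of $u$ over the children of $T$ in $V$, after *omitting* the $q_{|T|}-1$ children with the largest values of $u$, or all children if there are fewer.

We first show that $u(x_k)\ge\Delta$. Build $f\in\mathcal F$ by increasing rank, with $f(x_k)=1$ and $f=0$ at the other roots. If $f$ vanishes on $T$, take $P_T=0$. Otherwise, let $P_T$ interpolate $f$ on $T$ and vanish at the omitted children of $T$, if any. The degree bound permits this.

Every $v\in V$ with $f(v)\ne0$ is reached from $x_k$ by a path whose steps go from a point of some $T\in\mathcal T$ to a non-omitted child of $T$ in $V$. Unfolding the recursion shows that $u(x_k)$ is the sum, over all such paths from $x_k$, of $w$ at the endpoint. Comparing $f$ with the zero function gives
$$
u(x_k)\ge\sum_{v:\,f(v)\ne0}w(v)\ge\Delta . \tag{11}
$$

Next we use Stechkin's inequality. If $a_1\ge a_2\ge\dots\ge0$ and $S=\sum_ia_i^s$, then $a_q\le(S/q)^{1/s}$. So $\sum_{i\ge q}a_i\le a_q^{1-s}S\le(q^{s-1}S)^{1/s}$. Since $q_L^{1-s}\ge L$, this gives
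$$
|T|\,U(T)^s\le\sum_{v\in V\text{ child of }T}u(v)^s .
$$
The map $a\mapsto a^s$ is subadditive, and $w(v)^s\le w(v)$ because $w(v)$ is a nonnegative integer. Each non-root is a child of exactly one set. Therefore
$$
\sum_{v\in V}u(v)^s\le N+\sum_{T\in\mathcal T}|T|\,U(T)^s\le N+\sum_{v\in V\text{ not a root}}u(v)^s .
$$
Canceling the last sum and using (11) gives $K\Delta^s\le N$. ∎

## Appendix G. Verification of the Examples

We use one observation repeatedly. If $J$ pairs of functions have nonempty, pairwise disjoint disagreement sets, then $\delta(K)\le1/J$ for $K\ge J$. Indeed, take a batch meeting all $J$ sets and a small enough accuracy $\varepsilon$. One of the sets contains at most a fraction $1/J$ of the coded inputs.

**Tree ensembles.** We restrict to the subcube generated by the batch, a device also used in local correction [16]. Given $x_1,\dots,x_K\in\{0,1\}^d$, let $\omega_i=(x_{1,i},\dots,x_{K,i})$. For every $\varphi:\{0,1\}^K\to\{0,1\}$, query $z_\varphi=(\varphi(\omega_i))_{i\in[d]}$. The coordinate projections $\varphi$ give the batch itself.

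The difference $(f-g)(z_\varphi)$ is a polynomial of degree at most $p$ in the $2^K$ bits of $\varphi$. If it is nonzero somewhere, it is nonzero on a fraction at least $2^{-p}$ of that cube [16, Thm. 2.2.1]. So $\delta(K)\ge2^{-p}$. The indicators of the $2^p$ settings of the first $p$ coordinates have disjoint supports, which gives $\delta(K)=\max\{1/K,2^{-p}\}$.

The same argument works on $\{0,1\}^{\mathbb N}$, for polynomials in finitely many variables. With more than $2^p$ inputs the code beats replication, so Lemma 6 applies to that class. Padding inputs and truncating queries gives schemes for every $d$ with the same constants.

**Homomorphisms.** Query $x_1,\dots,x_L$ and their product. Two homomorphisms that differ at exactly one $x_k$ also differ at the product, so this is an $(L,L+1,2)$-code. It satisfies (1) for any $\sigma\in(0,1)$ once $L$ is large. Apply Lemma 6, with $\mu^*\ge1/4$ as in Corollary 1.

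For linear functionals over $\mathbb F_q$, querying all nontrivial linear combinations gives $\delta(K)\ge(1-q^{-1})/(1-q^{-K})$. Conversely, take an independent batch and a uniform functional on the span of the batch and the queries, conditioned not to vanish on the whole batch. It is nonzero at any given query with at most that probability. So equality holds, and $\delta^*=1-q^{-1}$.

**Smooth functions.** For bounded first and second derivatives, $K$ small bumps with disjoint supports give $\delta(K)=1/K$.

For the classes defined by $(A_j)$, we use the Denjoy–Carleman theorem in the following form [17, Thms. 1.3.5 and 1.3.8].

- If $\sum A_{j-1}/A_j<\infty$, there are nonzero $\phi\in C^\infty(\mathbb R)$ with arbitrarily small support and $|\phi^{(j)}|\le A_j$ for all $j$.
- If the sum diverges, any $\phi$ with $|\phi^{(j)}|\le C^{j+1}A_j$ that vanishes to infinite order at a point is zero.

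In the first case, translates of $\phi$ applied to one coordinate give $\delta(K)=1/K$.

In the second case, fix $K$, $\varepsilon>0$ and $\delta<1$. Let $\mathcal H$ be the set of $h\in C^\infty(\mathbb R^K)$ with $|\partial_w^jh|\le2A_j\|w\|_1^j$ for all $j$ and $w$, and with $|h(\mathbf e_k)|\ge\varepsilon$ at some standard basis vector $\mathbf e_k$. By polarization and the Arzelà–Ascoli theorem, $\mathcal H$ is compact under locally uniform convergence.

Each $h\in\mathcal H$ has isolated zeros on every line through such an $\mathbf e_k$, so its zero set has measure zero. By compactness, there is $\eta>0$ such that every $h\in\mathcal H$ satisfies $|h|>2\eta$ on more than a fraction $\delta$ of $[0,1/K]^K$. The functions in $\mathcal H$ are uniformly Lipschitz, so each satisfies $|h|>\eta$ on more than a fraction $\delta$ of one fixed fine grid in that cube.

Query $\sum_kt_kx_k\in\mathcal X$ for $\mathbf t$ in this grid. If $|f-g|>\varepsilon$ somewhere on the batch, then $h(\mathbf t)=(f-g)(\sum_kt_kx_k)$ lies in $\mathcal H$. Thus $P(K,\delta)$ holds for every $\delta<1$, and $\mu(K)=1/2$. ∎
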